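\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Ranking for Users with Limited Attention:\\ A Short Proof of the Optimal Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform ranks $n$ items, each user takes their favorite item from a prefix of the ranking, and the platform collects that item's payoff, which may be unrelated to the user's taste. Agarwal, Niazadeh and Patil (2024) gave an elimination algorithm for this problem with optimal instance-dependent $O(\log T)$ regret under stochastic payoffs and adversarial prefix lengths. Their proof determines the optimal permutations, bounds the number of inversions for each pair of items, and telescopes these bounds.

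We first give a proof, for the same algorithm, that needs none of these steps. It rests on one inequality: the regret of a trial is at most four times the confidence radius of the selected item. Summing it yields the bounds for both changing and fixed preferences, with explicit constants, and also a gap-free bound. Our statements make two small corrections to the original ones, and we show that both are necessary.

Second, we simplify their $O(\sqrt{nT})$ result for adversarial payoffs and random prefix lengths. With items labeled by preference, a distribution over items can be induced exactly when it stochastically dominates the prefix length. One uniform random number then replaces their linear program and recursive rounding.
\end{abstract}

\section{Introduction}

A recommendation platform decides the order in which items appear, but the user decides which item to take. If the two value items differently, the platform may be unable to sample the items it wants to learn about, or to stop sampling those it knows to be poor. \citet{anp} showed that limited attention gives the platform enough control to learn at the optimal rate. Since a user inspects only the top of the list, the ranking determines which items compete for the click.

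Their analysis works with permutations and pairs of items. The resulting bounds, however, have just one term per item, as in an ordinary multi-armed bandit. This suggests the following question.

\begin{quote}
\emph{Can the regret of a ranking be bounded by looking only at the item that the user selects?}
\end{quote}

We show that it can, and that the whole proof then takes about a page.

\medskip
\noindent\textbf{Model.} In each of $T$ trials the platform sees the user's preference order and displays a permutation of $n$ items. The user takes the most preferred of the first $w$ items, where the \emph{window} $w$ is hidden from the platform. The platform observes the selected item and its payoff. There are two settings: (i) i.i.d.\ payoffs with adversarial windows (Section~\ref{sec:stoch}), and (ii) adversarial payoffs with i.i.d.\ windows of known distribution (Section~\ref{sec:adv}).

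\medskip
\noindent\textbf{Main Technical Results.} Our main contribution is a new proof of the main theorem of \citet{anp}, the regret upper bound in setting (i). We prove both of its forms, their Theorems 3.1 and 3.2, which carry the same numbers here. The first bounds the regret by $O(\sum_{j\ge2}\log(nT/\delta)/\Delta_{j-1,j})$, where the $\Delta_{j-1,j}$ are the gaps between consecutive mean payoffs. The second is the sharper, instance-optimal bound for fixed preferences. As in the original, the bounds hold against an adaptive adversary, with probability $1-\delta$, for all horizons at once. The only outside fact we use is the Gaussian tail bound.

Two details differ from the printed statements. The confidence radius is larger by a factor $\sqrt2$, and we record the cost of the first selection of each item. That cost is absorbed by the main term when the means lie in $[0,1]$, and on any instance once $T$ is large. Appendix~\ref{app:corrections} shows that neither change can be omitted.

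In setting (ii) we describe the achievable selection probabilities by $n-1$ inequalities on the simplex and round them in closed form (Theorem~\ref{thm:admissible}). This gives their $2\sqrt{2nT}$ regret bound without the use of selection matrices (Theorem~\ref{thm:adv}). The same idea proves their matrix decomposition theorem in a few lines (Theorem~\ref{thm:matrix}). For completeness we also include their lower bound for setting (i), where we claim no new idea.

\medskip
\noindent\textbf{High-level Overview of Techniques.} The algorithm builds its permutation in blocks. It picks a \emph{leader} among the remaining items, places every less preferred remaining item behind it, and repeats. The original proof has three stages. It characterizes the optimal permutations. For each pair of items, it uses a case analysis over time to show that the pair is never again inverted once the worse item has enough samples. Finally, it divides the selections of each item according to these pairwise thresholds and evaluates a telescoping sum.

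We look only at the block in which the window ends. The user selects its leader. When that leader was picked, every item that any permutation could have delivered was still a candidate. So the regret of the trial is at most the regret of this single pick, which is at most four times the leader's confidence radius. What remains is to add up $1/\sqrt{k}$. The argument never identifies an optimal permutation and keeps no count for any pair of items. The two forms of the theorem differ only in the smallest positive loss that an item can cause.

In setting (ii), the selected item has preference rank at least $w$, counted from the bottom. Coupling the window and the item through their quantiles shows that this is the only constraint.

\subsection{Further Related Work}

The model, Algorithm~\ref{alg:stoch}, and the gap-dependent and adversarial regret bounds are due to \citet{anp}. We know of no other proof of their theorems. Our tools come from the following lines of work.

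\smallskip
\noindent\emph{Sleeping bandits.} The closest earlier result is that of \citet{kns}, who obtain a logarithmic bound in terms of consecutive gaps when an adversary reveals a set of available arms in each trial. Their analysis also goes through counts for pairs of arms. Lemma~\ref{lem:window} explains the resemblance: a window $w$ acts as an unobserved availability set consisting of the $n-w+1$ most preferred items. Choosing leaders by upper confidence bound would simulate their algorithm. We do not use their theorem.

\smallskip
\noindent\emph{Regret from confidence radii.} Bounding the gap of a surviving arm by a multiple of its radius is the standard analysis of successive elimination \citep{emm,slivkins}. Summing the radii of an arm until they drop below its smallest gap is also known; see the analysis of combinatorial semi-bandits by \citet{wangchen}. Our observation is that these two arguments apply directly to the ranking algorithm, although it cannot balance its samples.

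\smallskip
\noindent\emph{Couplings and online linear optimization.} The quantile coupling is the classical way to realize stochastic dominance \citep{lindvall}, and the use of one random offset for many intervals recalls systematic sampling \citep{madow}. The square-root regularizer in Section~\ref{sec:adv} and its analysis go back to \citet{ab} and \citet{abl}.

\section{Preliminaries}

In trial $t$ the platform observes distinct utilities $u^t_1,\dots,u^t_n$ and displays a permutation $\pi^t$ of $[n]$. Given a window $w^t\in[n]$, the user selects the item $y^t$ of largest utility among $\pi^t(1),\dots,\pi^t(w^t)$.

Fix a trial. A \emph{top set} is a set consisting of the $k$ items of largest utility, for some $k\ge1$. Let $F_w$ be the top set of size $n-w+1$. Any $w$ items include a member of $F_w$, so
\begin{equation}\label{eq:feasible}
\text{under window $w$, every permutation leads to a selection in $F_w$.}
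\end{equation}
Logarithms are natural, and $1/0=\infty$.

\section{Stochastic Payoffs and Adversarial Windows}\label{sec:stoch}

\subsection{Model and Notation}

Each selection of item $i$ yields an independent $\mathcal N(\mu_i,1)$ payoff. Utilities and windows may be chosen adaptively by an adversary. Label the items so that $\mu_1\ge\dots\ge\mu_n$, and put $\Delta_{i,j}=\mu_i-\mu_j$. Let $y^t_*$ be an item of largest mean among those that some permutation would make the user select in trial $t$. The regret is
\[
\Reg(T)=\sum_{t=1}^T\bigl(\mu_{y^t_*}-\mu_{y^t}\bigr).
\]
For a confidence parameter $\delta\in(0,1]$, write
\[
L_t=\log(4nt^2/\delta),\qquad H=\sum_{j=1}^n\Delta_{1,j}.
\]

\subsection{The Upper Bound}

\subsubsection{The Algorithm}

At the start of trial $t$, let $N_i$ be the number of past selections of item $i$, let $\hmu_i$ be their average payoff, and let $c_i=\sqrt{2L_t/N_i}$. If $N_i=0$, set $\hmu_i=0$ and $c_i=\infty$. Algorithm~\ref{alg:stoch} uses these quantities to choose its leaders. The set $U$ is never empty, because it contains any item of $A$ with the largest $\hmu_i$.

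\begin{algorithm}[ht]
\caption{One trial of the algorithm of \citet{anp}}\label{alg:stoch}
\begin{algorithmic}[1]
\State Observe $u^t$; set $A\gets[n]$ and let $\pi^t$ be the empty list
\While{$A\ne\emptyset$}
\State $U\gets\{i\in A:\ \hmu_i+c_i>\hmu_k-c_k\text{ for all }k\in A\}$ \Comment{unbeaten items}
\State Choose a leader $i^*\in\argmin_{i\in U}N_i$
\State Append $i^*$ to $\pi^t$, then all $k\in A$ with $u^t_k<u^t_{i^*}$ in any order
\State Remove the appended items from $A$
\EndWhile
\State Display $\pi^t$; observe $y^t$ and its payoff; update $N_{y^t}$ and $\hmu_{y^t}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Changing utilities]\label{thm:general}
For arbitrary, adaptively chosen utilities and windows, with probability at least $1-\delta$, Algorithm~\ref{alg:stoch} satisfies, for all $T$,
\[
\Reg(T)\le H+64L_T\sum_{j=2}^n\frac1{\Delta_{j-1,j}}
\qquad\text{and}\qquad
\Reg(T)\le H+8\sqrt{2nTL_T}.
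\]
\end{theorem}

Now suppose that the utilities do not change. An item is \emph{dominated} if another item has both larger utility and larger mean. List the undominated items as $S=\{s_1,s_2,\dots\}$ in decreasing order of mean. Assign each dominated item $j$ to the first $s_i$ with $u_{s_i}>u_j$, and let $D_{s_i}$ be the set of items assigned to $s_i$. An item of largest mean in a top set is always undominated. Applying this to the items preferred to $j$ shows that $s_i$ exists and that $\Delta_{s_i,j}>0$. Define
\[
\Gamma=\sum_{i=2}^{|S|}\frac1{\Delta_{s_{i-1},s_i}}+\sum_{i=1}^{|S|}\sum_{j\in D_{s_i}}\frac1{\Delta_{s_i,j}}.
\]

\begin{theorem}[Fixed utilities]\label{thm:fixed}
For fixed utilities and arbitrary, adaptively chosen windows, with probability at least $1-\delta$, Algorithm~\ref{alg:stoch} satisfies $\Reg(T)\le H+64L_T\,\Gamma$ for all $T$.
\end{theorem}

Both sums of reciprocal gaps have $n-1$ terms, each at least $1/\Delta_{1,n}$, while $H\le(n-1)\Delta_{1,n}$. Hence, whenever $\Delta_{1,n}^2\le L_T$, we may delete $H$ and replace $64$ by $65$. This is the form of the bounds in \citet{anp}.

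\subsubsection{Regret Analysis}

The first lemma contains all the combinatorics that we need.

\begin{lemma}\label{lem:window}
Build a permutation as in Algorithm~\ref{alg:stoch}, with any rule for choosing a leader from $A$. At the start of the iteration that fills position $w$, the set $A$ is a top set containing $F_w$. A user with window $w$ selects the leader of that iteration.
\end{lemma}
\begin{proof}
Each iteration removes the lowest-utility items of $A$, up to and including the leader, so $A$ is a top set at the start of every iteration. Fewer than $w$ items were removed before the iteration in question, so $A\supseteq F_w$. Its leader is inside the window. Every other item in the window was either removed earlier or appended behind this leader, and in both cases has smaller utility.
\end{proof}

The second lemma is the usual concentration step.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, we have $|\hmu_i-\mu_i|<c_i$ for all items in all trials.
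\end{lemma}
\begin{proof}
Draw the successive payoffs of each item in advance. By Fact~\ref{fact:tail}, the average of the first $k$ payoffs of item $i$ differs from $\mu_i$ by $\sqrt{2L_k/k}$ or more with probability at most $2e^{-L_k}=\delta/(2nk^2)$. The sum over $i$ and $k$ is less than $\delta$. Outside these events the claim holds whatever the adversary does, since $N_i\le t$ in trial $t$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:fixed}]
Assume the event of Lemma~\ref{lem:good}.

\smallskip
\noindent\emph{One trial.} In trial $t$, take $A$ and $U$ from the iteration that fills position $w^t$. By Lemma~\ref{lem:window}, its leader is the selected item $j=y^t$. Let $b$ be an item of largest mean in $A$, and define the \emph{loss} $\rho_t=\mu_b-\mu_j\ge0$. Since $y^t_*\in F_{w^t}\subseteq A$, the regret of the trial is at most $\rho_t$.

For every $k\in A$ we have $\hmu_b+c_b>\mu_b\ge\mu_k>\hmu_k-c_k$, so $b\in U$. The leader is a least-sampled member of $U$, so $c_b\le c_j$. If $N_j\ge1$, then $j\in U$ gives
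\[
\mu_b-2c_b<\hmu_b-c_b<\hmu_j+c_j<\mu_j+2c_j .
\]
Therefore, for $t\le T$,
\begin{equation}\label{eq:key}
\rho_t\le4c_j\le\sqrt{32L_T/N_j}.
\end{equation}

\noindent\emph{One item.} Fix $j$. Its first selection has loss at most $\Delta_{1,j}$, and these terms sum to $H$. Suppose that $m_j$ of its later selections up to trial $T$ have positive loss, and let $g_j$ be a lower bound on those losses. At the $k$th of them $N_j\ge k$, so its loss is at most $\sqrt{32L_T/k}$ by \eqref{eq:key}. The last of them, if there is one, shows that $m_j\le32L_T/g_j^2$. Their total loss is thus at most
\begin{equation}\label{eq:sum}
\sum_{k=1}^{m_j}\sqrt{\frac{32L_T}{k}}\le2\sqrt{32L_T\,m_j}\le\frac{64L_T}{g_j}.
\end{equation}
Summing the middle expression over $j$, with $\sum_j\sqrt{m_j}\le\sqrt{nT}$, gives the gap-free bound.

\smallskip
\noindent\emph{The gaps.} A positive loss means $\mu_b>\mu_j$, and hence $b<j$. So $m_1=0$, and we may take $g_j=\Delta_{j-1,j}$ for $j\ge2$. Summing \eqref{eq:sum} proves Theorem~\ref{thm:general}.

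For fixed utilities, recall that $A$ is a top set, so $b\in S$. If $j=s_i$, a positive loss forces $b\in\{s_1,\dots,s_{i-1}\}$. So $m_{s_1}=0$, and we may take $g_{s_i}=\Delta_{s_{i-1},s_i}$ for $i\ge2$. If $j\in D_{s_i}$, then $j\in A$ implies $s_i\in A$, and we may take $g_j=\Delta_{s_i,j}$. Summing \eqref{eq:sum} proves Theorem~\ref{thm:fixed}.
\end{proof}

\subsection{The Lower Bound}

The quantity $\Gamma$ cannot be improved by more than a constant factor. Fix the utilities, and for horizon $T$ use the windows $w^t=\lceil nt/T\rceil$. Call an algorithm \emph{consistent} if, for every vector of means and every $p>0$, its expected regret on these windows is $O(T^p)$.

\begin{theorem}[{\citealp[Theorem 3.5]{anp}}]\label{thm:lb}
If the means are distinct, then on these windows every consistent algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\ge\frac\Gamma2 .
\]
\end{theorem}

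Appendix~\ref{app:lb} gives their change-of-measure argument in our notation.

\section{Adversarial Payoffs and Random Windows}\label{sec:adv}

Now the payoff vectors $r^t\in[0,1]^n$ are arbitrary and fixed in advance. Each window is drawn from a known distribution $q$ on $[n]$, independently of the past and of the displayed permutation. Put $Q_k=q_1+\dots+q_k$ and $Q_0=0$. We take the utilities to be fixed and relabel the items in increasing order of utility. The selection under window $w$ is then the prefix maximum $y(\pi,w)=\max\{\pi(1),\dots,\pi(w)\}$, and the regret is
\[
\max_\pi\ \E\sum_{t=1}^T\bigl(r^t_{y(\pi,w^t)}-r^t_{y^t}\bigr).
\]

\subsection{Admissible Distributions and Their Rounding}

\begin{lemma}\label{lem:realize}
If $i_1\le\dots\le i_n$ are items with $i_w\ge w$ for all $w$, then one can construct in $O(n)$ time a permutation $\pi$ with $y(\pi,w)=i_w$ for all $w$.
\end{lemma}
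\begin{proof}
Set $i_0=0$ and fill the positions in order, so that the largest item placed before position $w$ is $i_{w-1}$. If $i_w>i_{w-1}$, place $i_w$, which is unused. Otherwise place the smallest unused item, which is at most $w\le i_w$. In either case the new maximum is $i_w$. One increasing pointer tracks the smallest unused item.
\end{proof}

A distribution $p$ on $[n]$ is \emph{admissible} if it is the law of $y(\pi,w)$ for some random permutation $\pi$ independent of $w\sim q$.

\begin{theorem}\label{thm:admissible}
The set of admissible distributions is
\[
\C=\Bigl\{p\in\mathbb R^n_{\ge0}:\ \sum_{i=1}^np_i=1,\quad\sum_{i=1}^kp_i\le Q_k\ \text{ for all }k<n\Bigr\}.
\]
Given $p\in\C$, a permutation inducing $p$ can be sampled with one uniform random number and $O(n)$ arithmetic operations.
\end{theorem}
\begin{proof}
The inequalities are necessary because $y(\pi,w)\ge w$. Conversely, let $p\in\C$ and let $G(x)=\min\{i\in[n]:p_1+\dots+p_i\ge x\}$ be its quantile function. Draw $\xi$ uniformly from $(0,1]$ and set
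\[
x_w=Q_{w-1}+\xi q_w,\qquad i_w=\max\{w,G(x_w)\}.
\]
The $x_w$ are nondecreasing, so the $i_w$ can be computed in one pass and Lemma~\ref{lem:realize} turns them into a permutation. If $q_w>0$, then $x_w>Q_{w-1}\ge p_1+\dots+p_{w-1}$, so $i_w=G(x_w)$. For $w\sim q$ independent of $\xi$, the point $x_w$ is uniform on $(0,1]$. Hence the selected item $G(x_w)$ has law $p$.
\end{proof}

\citet{anp} work instead with \emph{selection matrices}: the matrix of $\pi$ has ones in the entries $(y(\pi,w),w)$ and zeros elsewhere. We do not need their decomposition theorem, but quantiles give a closed form for its recursive construction as well.

\begin{theorem}[{\citealp[Theorem 4.1]{anp}}]\label{thm:matrix}
Let $P$ be an $n\times n$ matrix with $z$ nonzero entries whose columns are probability vectors. Suppose that $P_{i,w}=0$ for $i<w$, and that $\sum_{i\ge k}P_{i,w}$ is nondecreasing in $w$ for each $k\in[n]$. Then $P$ is a convex combination of at most $z-n+1$ selection matrices, which can be found in polynomial time.
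\end{theorem}
\begin{proof}
For $\xi\in(0,1]$ let $i_w(\xi)=\min\{i:P_{1,w}+\dots+P_{i,w}\ge\xi\}$. The hypotheses give $i_w(\xi)\ge w$ and $i_1(\xi)\le\dots\le i_n(\xi)$, so Lemma~\ref{lem:realize} yields a permutation $\pi_\xi$. For uniform $\xi$ we have $\bP(i_w(\xi)=i)=P_{i,w}$, so the expected selection matrix of $\pi_\xi$ is $P$. The permutation changes only when $\xi$ crosses a partial column sum lying in $(0,1)$. There are at most $z-n$ such values, and sorting them gives the decomposition.
\end{proof}

\subsection{The Algorithm}

We run a standard regularized-leader algorithm on $\C$. Let $\eta=\sqrt{2/T}$. In trial $t$, let $p^t$ minimize over $\C$ the convex function
\[
\Phi_t(p)=\eta\sum_{s<t}\langle\hl^s,p\rangle-2\sum_i\sqrt{p_i}.
\]
Display a permutation inducing $p^t$, sampled by Theorem~\ref{thm:admissible}. Then set $\hl^t_i=(1-r^t_i)/p^t_i$ for $i=y^t$, and $\hl^t_i=0$ for the other items.

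\begin{theorem}\label{thm:adv}
This algorithm has regret at most $2\sqrt{2nT}$.
\end{theorem}
\begin{proof}
Discard the coordinates that vanish on all of $\C$. The remaining coordinates of $p^t$ are positive, because the square root has infinite slope at zero. Thus, given the past, $\hl^t_i$ has mean $1-r^t_i$ and second moment at most $1/p^t_i$.

Write $p=p^t$, $x=p^{t+1}$ and $d_i=\sqrt{p_i}-\sqrt{x_i}$. By the optimality of $p$,
\[
\Phi_t(x)-\Phi_t(p)=\langle\nabla\Phi_t(p),x-p\rangle+\sum_i\frac{d_i^2}{\sqrt{p_i}}\ge\sum_i\frac{d_i^2}{\sqrt{p_i}}.
\]
Since $p_i-x_i\le2\sqrt{p_i}\,d_i$ and $\hl^t_i\ge0$, it follows that
\[
\eta\langle\hl^t,p\rangle-\bigl(\Phi_{t+1}(x)-\Phi_t(p)\bigr)
\le\sum_i\Bigl(2\eta\hl^t_i\sqrt{p_i}\,d_i-\frac{d_i^2}{\sqrt{p_i}}\Bigr)
\le\eta^2\sum_i(\hl^t_i)^2p_i^{3/2}.
\]
The right side has conditional expectation at most $\eta^2\sum_i\sqrt{p_i}\le\eta^2\sqrt n$. Let $p^*\in\C$ be induced by the best permutation. Sum over $t$, and use $\Phi_{T+1}(p^{T+1})\le\eta\sum_t\langle\hl^t,p^*\rangle$ and $\Phi_1(p^1)\ge-2\sqrt n$. The regret is then
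\[
\E\sum_{t=1}^T\langle\hl^t,p^t-p^*\rangle\le\frac{2\sqrt n}\eta+\eta T\sqrt n=2\sqrt{2nT}.\qedhere
\]
\end{proof}

If the utilities follow a changing sequence fixed in advance, we index the payoffs of each trial by utility rank, as \citet{anp} do. The same bound then holds against the best fixed permutation of the ranks. This relabeling does not give a comparison with arbitrary maps from utility orders to permutations, and we claim none.

\section{Conclusion}

Both settings are governed by the fact that a window of length $w$ rules out exactly the $w-1$ least preferred items. With stochastic payoffs, this reduces each trial to the choice of one leader, and the optimal bounds follow by summing confidence radii. With random windows, it makes stochastic dominance the only constraint on the selection probabilities, and a quantile coupling does the rounding.

\appendix

\section{Technical Facts}

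\begin{fact}\label{fact:tail}
If $\bar X$ is the average of $k$ independent $\mathcal N(\mu,1)$ variables, then $\bP(|\bar X-\mu|\ge x)\le2e^{-kx^2/2}$ for all $x\ge0$.
\end{fact}

The next fact is used only for the lower bound. It combines the Bretagnolle--Huber inequality with the chain rule for relative entropy \citep[Theorem 14.2 and Lemma 15.1]{ls}.

\begin{fact}\label{fact:change}
Let $\bP$ and $\bP'$ be the laws of the first $\tau$ trials of one bandit policy on two unit-variance Gaussian instances that differ only in the mean of arm $j$, by an amount $d$. Let $M$ count the pulls of $j$ in these trials. Then every event $B$ determined by these trials satisfies
\[
\bP(B)+\bP'(B^c)\ge\tfrac12\exp\bigl(-d^2\,\E_{\bP}[M]/2\bigr).
\]
\end{fact}

With fixed utilities and deterministic windows, the selections made under a ranking algorithm form a bandit policy, so this fact applies to them.

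\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Apply Lemma~\ref{lem:window} with leaders of largest true mean. Together with \eqref{eq:feasible}, it shows that a single permutation is optimal for all windows, and that $\mu_{y^t_*}=\max_{i\in F_{w^t}}\mu_i$.

Fix $j\ne s_1$. Put $a=s_{i-1}$ if $j=s_i$, and $a=s_i$ if $j\in D_{s_i}$. Let $g=\Delta_{a,j}$, so that $1/g$ is the term of $\Gamma$ belonging to $j$. Let $F_v$ be the smallest top set containing $a$ and $j$. Its best item is undominated, and is therefore $a$. For $j=s_i$ this follows from $u_{s_1}<u_{s_2}<\cdots$, and for $j\in D_{s_i}$ from the definition of $D_{s_i}$.

At least $\lfloor T/n\rfloor$ trials have window $v$. Let $\tau$ be the last of them, and let $M$ count the selections of $j$ up to trial $\tau$. Each of these selections has regret at least $g$, because $a\in F_w$ for $w\le v$. Form a second instance by raising $\mu_j$ by $2g$. In that instance, every trial with window $v$ that does not select $j$ has regret at least $g$.

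Let $B$ be the event that $j$ is selected in at least half of the trials with window $v$. By Fact~\ref{fact:change}, the expected regrets $R$ and $R'$ in the two instances satisfy
\[
R+R'\ge\frac g2\Bigl\lfloor\frac Tn\Bigr\rfloor\bigl(\bP(B)+\bP'(B^c)\bigr)\ge\frac g4\Bigl\lfloor\frac Tn\Bigr\rfloor e^{-2g^2\E[M]}.
\]
Consistency gives $R+R'\le T^{o(1)}$, so $\E[M]\ge(1-o(1))\log T/(2g^2)$. The trials that select $j$ thus contribute at least $(1-o(1))\log T/(2g)$ to $R$. Summing over $j\ne s_1$ completes the proof.\qed

\section{Why the Two Corrections Are Needed}\label{app:corrections}

\subsection{The First Selections}

Take $n=T=2$ and $w^1=w^2=1$. An unsampled item is always unbeaten, so Algorithm~\ref{alg:stoch} selects each item once and has regret $\Delta_{1,2}=H$. As $\Delta_{1,2}\to\infty$, this exceeds any absolute constant times $L_T/\Delta_{1,2}$. So $H$ cannot be dropped from a bound that is uniform over all instances and horizons.

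\subsection{The Confidence Radius}

\citet{anp} use the radius $\sqrt{L_t/N_i}$. Our proof covers that radius when the payoffs are sub-Gaussian with variance proxy $1/2$, for example when they lie in $[0,1]$, since the tail bound in Fact~\ref{fact:tail} then becomes $2e^{-kx^2}$. For unit-variance Gaussians it is too small, as the following example shows.

Take $n=2$, $\mu_1=1$, $\mu_2=0$ and $u_1<u_2$. Let $T=2m$ and $\delta=T^{-3}$, so that $L_T=\log(8T^5)$. Use window $2$ in the first $m$ trials and window $1$ afterwards. Item $2$ is selected $m$ times, and item $1$ is selected in trial $m+1$. With the payoffs drawn in advance, consider two independent events.
\begin{itemize}
\item The first payoff of item $1$ is at most $-1-\sqrt{L_T}$. This has probability $e^{-(1+o(1))L_T/2}=T^{-5/2+o(1)}$.
\item For all $k\ge m$, the average of the first $k$ payoffs of item $2$ is at least $-1+\sqrt{L_T/k}$. This has probability tending to $1$, by the strong law of large numbers and $L_T/m\to0$.
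\end{itemize}
If both occur, the smaller radius gives $\hmu_1+c_1\le-1\le\hmu_2-c_2$ in trials $m+2,\dots,T$. Item $2$ is selected in all of these trials, and the regret is $m-1$. For large $T$, the regret is therefore linear in $T$ with probability greater than $\delta$, whereas $\log(nT/\delta)/\Delta_{1,2}=O(\log T)$.

\end{document}
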